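\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}

\title{Greedy and random local search are efficient for valued constraints of bounded rank,
but not for Fisher's geometric model with eight traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uphill search can need exponentially many steps to reach a local peak of a fitness landscape.
Kaznatcheev showed that greedy and random uphill local search avoid this when the valued constraints that represent the landscape have a small vertex cover.
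Is sparsity essential here, or is it enough that the variables affect each other through only a few quantities?
I prove that for Boolean valued constraints of any arity on $n$ variables whose interaction matrix has rank $r$, both searches reach a local peak within $C_r\,n^{3r+7}$ (expected) steps, whatever the weights.
Bounded rank includes bounded vertex cover number as well as dense instances, and no strict local search can improve the exponent by more than a constant factor.
I also prove a bound of $n^{O(d)}$ when fitness is any convex function of $d$ additive traits.
The same theorem gives $(nk)^{O(kd)}$ steps for the greedy and random versions of Hartigan's $k$-means method in $\mathbb{R}^d$.
Concave functions behave differently: in Fisher's geometric model with eight traits, the only ascent from some assignment can be exponentially long.
This yields a dichotomy.
If fitness is a sum of a fixed number, at least nine, of copies of a twice continuously differentiable function $g$ of additive traits, then the two searches take polynomially many steps in the worst case if and only if $g$ is convex.
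\end{abstract}

\section{Introduction}

Local search is used both as an optimization heuristic and as a model of biological evolution~\citep{K19}.
In either role, it acts on a \emph{fitness landscape}: a function $f:\{0,\ldots,q-1\}^n\to\mathbb{R}$, with two assignments called \emph{adjacent} when they differ in exactly one variable.
Landscapes in this paper are Boolean ($q=2$) unless I say otherwise.
A \emph{local peak} is an assignment with no fitter adjacent assignment.
Finding one is PLS-complete already for quadratic $f$~\citep{JPY88,SY91}, so any guarantee of efficiency has to use some structure of $f$.

An \emph{ascent} of length $T$ is a sequence $x^0,\ldots,x^T$ of successively adjacent assignments that strictly increases fitness and ends at a local peak.
A \emph{strict local search} is an algorithm that follows an ascent.
Greedy local search follows a \emph{steepest ascent}, which always moves to a fittest adjacent assignment, with ties broken arbitrarily.
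Random uphill local search follows a \emph{random ascent}, which moves to a uniformly random fitter one.
I will say that \emph{both searches take at most $T$ steps} if, from every initial assignment, $T$ bounds the length of every steepest ascent and the expected length of the random ascent.

Few structural conditions are known to make these searches efficient.
Constraint graphs of pathwidth three can make all ascents from some assignment exponential~\citep{KV26}, and treedepth three already allows an exponential ascent~\citep{CJKMV26}.
\citet{GHKM26} obtain tractability by bounding the number of distinct weights.
For unrestricted weights, \citet{K26} proved that vertex cover number $k$ limits steepest ascent to $2^{2k}(n-k+1)$ steps and random ascent to $2^kn(n-k)$ expected steps.
He asked which other parameters matter, and whether they are bounded in the cases where local search works well in practice.

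Many of those cases are not sparse at all.
In $k$-means clustering, every point interacts with every other point.
But $k$-means does share something with a small vertex cover: all interaction passes through a few quantities, namely the sums and sizes of the clusters.
Borrowing a word from genetics, I call such quantities \emph{traits}.
Low-dimensional structure of this kind has long been exploited by non-local algorithms, which enumerate the vertices of a projected polytope~\citep{AFLS01,OR04}.
An ascent, however, moves through the interior of that polytope, where there can be exponentially many trait values.
The closest published bounds on ascents that I know of assume randomly perturbed inputs~\citep{ER15,MvR24}.

I study when few traits make local search efficient in the worst case, in three steps.
First, I define traits and the \emph{rank} of a set of valued constraints, and show that bounded vertex cover number implies bounded rank.
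Second, I prove upper bounds for both searches that do not depend on the weights: $n^{O(d)}$ steps for a convex function of $d$ traits (Theorem~\ref{thm:convex}), and $C_r\,n^{3r+7}$ steps at rank $r$ (Theorem~\ref{thm:rank}).
Third, I prove lower bounds that apply to every strict local search.
Binary constraints of rank $r$ can force $(n/r)^{r/4}$ steps (Example~\ref{ex:rank}).
The concave function $-\|Ax-b\|^2$ can force $2^{\Omega(n)}$ steps even when $A$ has only eight rows (Theorem~\ref{thm:fisher}).
The last two steps combine into a dichotomy for sums of smooth functions of traits (Corollary~\ref{cor:dichotomy}).

\section{Representing fitness landscapes by additive traits}

\begin{definition}[Traits]
A landscape $f$ is \emph{the function $G$ of $d$ additive traits} if $f(x)=G(a(x))$, where
\begin{equation}
a(x)=\sum_{i=1}^n a_i(x_i)\qquad\text{for some maps } a_i:\{0,\ldots,q-1\}\to\mathbb{R}^d,
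\end{equation}
and $G$ is defined at least on the \emph{trait polytope} $Z$, the convex hull of all the points $a(x)$.
The representation has \emph{no diminishing returns} if $G$ is convex on the segment from $a(x)$ to $a(y)$ whenever $x$ and $y$ are adjacent.
\end{definition}

For Boolean variables, $a$ is just an affine map.
Some restriction on $G$ is needed, since every Boolean landscape is a function of the single trait $\sum_i2^ix_i$.
The standard choice in biology is the geometric model of \citet{F30}, where fitness decreases with the Euclidean distance from an optimal trait vector.
With additive mutations~\citep{HPK17}, this model has the same ascents as $-\|Ax-b\|^2$.
It has diminishing returns in every direction.

Traits can also be read off from valued constraints.
An instance of the Boolean \emph{valued constraint satisfaction problem} (VCSP) specifies $f$ by its unique multilinear polynomial
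\begin{equation}\label{eq:poly}
f(x)=\sum_{S\subseteq[n]}w(S)\prod_{i\in S}x_i .
\end{equation}
The sets $S$ with $w(S)\ne0$ are the \emph{scopes}, and the instance is \emph{binary} if all scopes have size at most two.
Fixing the variables in a set $K$ to a background $z\in\{0,1\}^K$ leaves an \emph{induced subproblem} on the other variables.
The set $K$ is a \emph{vertex cover} if all these subproblems are affine~\citep{CJKMV26,K26}.

\begin{definition}[Rank]
The \emph{interaction matrix} of a VCSP-instance has a row for each variable $i$ and a column for each nonempty $R\subseteq[n]$.
Its entry is $w(R\cup\{i\})$ if $i\notin R$, and $0$ otherwise.
The \emph{rank} of the instance is the rank of this matrix over $\mathbb{R}$.
\end{definition}

Row $i$ lists the non-constant coefficients of $\partial f/\partial x_i$, so it records how the effect of flipping $x_i$ depends on the other variables.
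Unary constraints play no role.
For a binary instance, the rank is that of the weighted adjacency matrix, with its zero diagonal.

If $K$ is a vertex cover of size $k$, then the rows outside $K$ are supported on the columns $R\subseteq K$.
So the rank is at most $2^k-1+k$, and at most $2k$ for binary instances.
There is no bound in the other direction: a balanced complete bipartite graph with nonzero weights $w(\{i,j\})=\alpha_i\beta_j$ has rank two and vertex cover number $n/2$.

\begin{proposition}\label{prop:rank}
A VCSP-instance of rank $r$ is a polynomial function $G$ of $r+1$ additive traits with no diminishing returns.
The degree of $G$ is at most $r+1$, and at most two if the instance is binary.
\end{proposition}

\begin{proof}
Regard \eqref{eq:poly} as a polynomial on $\mathbb{R}^n$.
Let $\ell(x)=\sum_iw(\{i\})x_i$ and $g=f-\ell$.
The directions $u$ with $\sum_iu_i\,\partial g/\partial x_i=0$ form the left kernel $U$ of the interaction matrix, and $g$ is invariant under translation by $U$.
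Take a linear map $A:\mathbb{R}^n\to\mathbb{R}^r$ with kernel $U$, and a right inverse $B$ of $A$.
Then $g(x)=g(BAx)$.
Hence $f(x)=G(Ax,\ell(x))$ on all of $\mathbb{R}^n$, where $G(s,s')=g(Bs)+s'$.
Since $f$ is affine along each edge of the cube, there are no diminishing returns.

The degree of $G$ is at most $\max(1,\deg f)$.
For a scope $S$ with $|S|\ge2$, the rows $i\in S$ and the columns $S\setminus\{i\}$ form $w(S)$ times an identity matrix.
So $|S|\le r$.
\end{proof}

\section{Upper bounds on steepest and random ascent}

The traits are used only in the analysis; the two searches see nothing but fitness values.
\citet{K26} divides each induced subproblem into fitness levels that one steepest step can clear.
I start from an abstract form of that argument.

Let $N[x]$ consist of $x$ and the assignments adjacent to it.
Put $f^+(x)=\max_{y\in N[x]}f(y)$ and $\Delta(x)=f^+(x)-f(x)\geq 0$.
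Call a set $S$ of assignments \emph{flat} if $f(x')\le f^+(x)$ for all $x,x'\in S$.
The members of a flat set can be far apart in Hamming distance.

\begin{lemma}\label{lem:flat}
If the assignments can be covered by $M$ flat sets, then both searches take at most $nqM$ steps.
\end{lemma}

\begin{proof}
Suppose that an ascent takes a steepest step from $x^t\in S$, where $S$ is flat.
Then $f(x^{t+1})\ge\max_Sf$, so no assignment after $x^{t+1}$ lies in $S$.
A steepest ascent therefore takes at most $2\le nq$ steps from $S$.
In a random ascent, each step is steepest with probability at least $1/(n(q-1))$, conditional on the past.
The expected number of steps from $S$, up to and including the first steepest one, is thus at most $n(q-1)$.
At most one more step from $S$ follows.
Now sum over the $M$ sets.
\end{proof}

To find flat sets, I cut $Z$ into cells that become thinner towards its boundary, in the spirit of the regions of \citet{M52}.
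There are infinitely many such cells, but few of them contain an assignment.
The reason is the next lemma, a form of a lemma of Goemans reported by \citet{R92}.
The \emph{scale} of a number $v>0$ is $2^{\lfloor\log_2v\rfloor}$, and the scale of $0$ is $0$.

\begin{lemma}\label{lem:scales}
For any reals $c_1,\ldots,c_m$, the nonnegative numbers of the form $\sum_i\epsilon_ic_i$ with $\epsilon\in\{-1,0,1\}^m$ have $O(m\log 2m)$ distinct scales.
\end{lemma}

\begin{proof}
Take $h$ distinct nonzero scales whose exponents have the same parity, and one number of each scale.
Each of these numbers is more than twice the previous one, so their $2^h$ subset sums are distinct.
Every subset sum has the form $\sum_iz_ic_i$ with integers $|z_i|\le h$.
Hence $2^h\le(2h+1)^m$, which forces $h\le2m\log_2(4m)$.
\end{proof}

From now on I assume that $Z$ has dimension $d\geq 1$.
Otherwise, either $f$ is constant or I can restrict $G$ to the affine hull of $Z$ and use fewer traits.
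Additivity enters through the following fact: for every assignment $x$ and every $z\in Z$,
\begin{equation}\label{eq:shrink}
a(x)+\tfrac1n\bigl(z-a(x)\bigr)\in\conv\{a(y):y\in N[x]\}.
\end{equation}
Indeed, for $z=a(x')$ the left side is the average of $a(y^1),\ldots,a(y^n)$, where $y^i$ is $x$ with $x_i$ replaced by $x'_i$.
The general case follows by taking convex combinations.

\begin{lemma}\label{lem:cells}
There is an absolute constant $c$ such that, for every integer $p\ge1$, the assignments can be partitioned into at most
\[
(nq^2)^d\,\bigl(c\,p\,nq\log_2(nq)\bigr)^{d+1}
\]
\emph{cells} with the following property.
Each cell has a $d$-simplex contained in $Z$ and numbers $b_0,\ldots,b_d\ge0$ such that, for every $x$ in the cell, the barycentric coordinates $\beta_j(x)$ of $a(x)$ in that simplex satisfy
\begin{equation}\label{eq:cell}
b_j\le\beta_j(x)\le(1+1/p)\,b_j\qquad(j=0,\ldots,d).
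\end{equation}
\end{lemma}

\begin{proof}
The barycentric subdivision of $Z$ has one $d$-simplex for each chain of faces $F_0\subset\cdots\subset F_d=Z$ with $\dim F_j=j$.

\textbf{Claim:} There are at most $(nq^2)^d$ such chains.

Write $F_0=\{a(x)\}$.
For $j\ge1$, choose $z\in F_j\setminus F_{j-1}$.
The point on the left of \eqref{eq:shrink} lies in $F_j$ but outside the affine hull of $F_{j-1}$.
Express it as a convex combination of points $a(y)$ with $y\in N[x]$.
Since $F_j$ is a face, all points with positive coefficient lie in $F_j$, and at least one of them lies outside the affine hull of $F_{j-1}$.
Put $u_j=a(y)-a(x)$ for such a point.
Then $u_1,\ldots,u_j$ is a basis for the directions of $F_j$.
Moreover, $F_{j-1}$ is the unique facet of $F_j$ that is parallel to $u_1,\ldots,u_{j-1}$ and from which $u_j$ points inwards.
So the sequence $u_1,\ldots,u_d$ determines $F_{d-1},\ldots,F_0$ in turn.
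Each $u_j$ is the difference of two values of some $a_i$, which leaves at most $nq^2$ choices for it.
This proves the claim.

Assign each $x$ to one simplex that contains $a(x)$.
For a fixed simplex and index $j$, the coordinate $\beta_j(x)$ is an affine function of $a(x)$.
It is therefore a subset sum of $nq+1$ fixed reals, and has $O(nq\log nq)$ possible scales by Lemma~\ref{lem:scales}.
If $\beta_j(x)=0$, put $b_j=0$.
If it has scale $s>0$, let $b_j$ be $\beta_j(x)$ rounded down to a multiple of $s/p$.
Then $b_j\ge s$, which gives \eqref{eq:cell}, and each scale gives at most $p$ values of $b_j$.
Group the assignments by their simplex and their tuple $(b_0,\ldots,b_d)$.
\end{proof}

Recall that $G$ is \emph{quasiconvex} if its value at a convex combination of points never exceeds its largest value at those points.
Every convex function is quasiconvex.

\begin{theorem}\label{thm:convex}
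If a landscape on $n$ variables with $q$ values each is a quasiconvex function of $d$ additive traits, then both searches take at most $\bigl(c\,n^3q^3\log_2(nq)\bigr)^{d+1}$ steps, where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cells} with $p=n$, and let $x$ and $x'$ lie in the same cell.
By \eqref{eq:cell}, $\beta_j(x')\ge(1-1/n)\beta_j(x)$ for all $j$.
So the point $z=a(x)+n\,(a(x')-a(x))$ has nonnegative barycentric coordinates and belongs to $Z$.
For this $z$, \eqref{eq:shrink} says that $a(x')$ is a convex combination of points $a(y)$ with $y\in N[x]$.
Quasiconvexity gives $f(x')\le f^+(x)$.
Thus every cell is flat, and Lemma~\ref{lem:flat} gives the bound.
\end{proof}

One landscape of this kind comes from Hartigan's method for $k$-means, which repeatedly moves a single point to another cluster so as to lower the sum of squared distances to the cluster means~\citep{TV10}.
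In unbounded dimension, finding a local optimum is PLS-complete for two clusters~\citep{MMRS24}.
\citet{MvR24} found an exponential run on the line with many clusters, and asked whether a constant number of clusters could suffice.
For the greedy and random rules it cannot, in any fixed dimension.

\begin{corollary}\label{cor:hartigan}
On $n$ points in $\mathbb{R}^d$ with $k\ge2$ clusters, Hartigan's method takes $(nk)^{O(kd)}$ steps if it always makes a best move, and $(nk)^{O(kd)}$ expected steps if it makes a uniformly random improving move.
\end{corollary}

\begin{proof}
Let $x_i$ be the cluster of point $i$, so that $q=k$.
The sums $S_j\in\mathbb{R}^d$ and sizes $n_j$ of the clusters form $k(d+1)$ additive traits.
Up to an additive constant, the negated cost is $\sum_j\sup_{\mu\in\mathbb{R}^d}(2\mu\cdot S_j-\|\mu\|^2n_j)$.
This is a sum of suprema of linear functions of the traits, so it is convex.
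It is nonnegative, and finite at every assignment, so it is finite on $Z$.
Theorem~\ref{thm:convex} applies.
\end{proof}

A bound of this form is classical for Lloyd's method, which only visits Voronoi partitions~\citep{IKI94}.
Hartigan's method is not confined to those partitions.

The polynomials of Proposition~\ref{prop:rank} need not be quasiconvex, and their cells need not be flat.
To split the cells further, I use the quantitative Sard theorem for polynomials.

\begin{proposition}[\citealp{Y83}; see also \citealp{YC04}]\label{prop:sard}
For all $d$ and $D$ there is a number $Y(d,D)$ with the following property.
For every real polynomial $H$ of degree at most $D$ in $d$ variables and every $\gamma\ge0$, the set
$\{H(t): t\in[1,2]^d,\ \|\nabla H(t)\|_\infty\le\gamma\}$
can be covered by $Y(d,D)$ closed intervals of length $\gamma$.
\end{proposition}

The essential feature is that $Y$ does not depend on the coefficients of $H$.
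For $D=2$, which covers binary constraints, the proposition follows at once from the identity $H(t')-H(t)=\frac12(\nabla H(t)+\nabla H(t'))\cdot(t'-t)$.

\begin{theorem}\label{thm:poly}
Suppose that a Boolean landscape is a polynomial function, of degree at most $D$, of $d$ additive traits, with no diminishing returns.
Then its assignments can be covered by $O(n^{2d+D+3})$ flat sets, and both searches take $O(n^{2d+D+4})$ steps.
The implied constants depend only on $d$ and $D$.
\end{theorem}

\begin{proof}
For $y\in N[x]$, convexity on the segment from $a(x)$ to $a(y)$ gives
$\nabla G(a(x))\cdot(a(y)-a(x))\le f(y)-f(x)\le\Delta(x)$.
Together with \eqref{eq:shrink}, this yields
\begin{equation}\label{eq:gradient}
\nabla G(a(x))\cdot(z-a(x))\le n\Delta(x)\qquad\text{for all }z\in Z.
\end{equation}

Apply Lemma~\ref{lem:cells} with $p=1$ to get $O(n^{2d+1}\log^{d+1}2n)$ cells.
The polynomial \eqref{eq:poly} has at most $(n+1)^D$ nonzero weights, and $\Delta(x)$ is a combination of them with coefficients in $\{-1,0,1\}$.
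So $\Delta$ has $O(n^D\log2n)$ scales by Lemma~\ref{lem:scales}.
Fix a cell and a scale $\delta\ge0$, and let $S$ be the set of assignments $x$ in the cell for which $\Delta(x)$ has scale $\delta$.
Then $\delta\le\Delta(x)\le2\delta$ on $S$.

Number the vertices $v_0,\ldots,v_d$ of the cell's simplex so that $b_0$ is the largest of the $b_j$, and define
\[
H(t)=G\Bigl(v_0+\sum_{j=1}^dt_j\,b_j\,(v_j-v_0)\Bigr).
\]
For $x\in S$, put $t_j(x)=\beta_j(x)/b_j$ if $b_j>0$, and $t_j(x)=1$ otherwise.
By \eqref{eq:cell}, we have $t(x)\in[1,2]^d$ and $H(t(x))=f(x)$.
Both points $a(x)\pm b_j(v_j-v_0)$ lie in the simplex, because $\beta_j(x)\ge b_j$ and $\beta_0(x)\ge b_0\ge b_j$.
Applying \eqref{eq:gradient} to these two points gives
\[
\Bigl|\frac{\partial H}{\partial t_j}(t(x))\Bigr|=\bigl|\nabla G(a(x))\cdot b_j(v_j-v_0)\bigr|\le2n\delta .
\]
By Proposition~\ref{prop:sard}, the fitness values of $S$ lie in $Y(d,D)$ intervals of length $2n\delta$, and hence in $2nY(d,D)$ intervals of length $\delta$.
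If $x,x'\in S$ have their fitness in the same short interval, then $f(x')\le f(x)+\delta\le f^+(x)$.
So $S$ is covered by $2nY(d,D)$ flat sets.

In total there are $O(n^{2d+D+2}\log^{d+2}2n)=O(n^{2d+D+3})$ flat sets, and Lemma~\ref{lem:flat} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:rank}
For each $r$ there is a constant $C_r$ such that both searches take at most $C_r\,n^{3r+7}$ steps on every Boolean VCSP-instance of rank at most $r$.
More generally, if there is a set of $k$ variables such that every background on this set induces a subproblem of rank at most $r$, then both searches take at most $C_r\,2^k\,n^{3r+7}$ steps.
For binary instances, the exponent can be replaced by $2r+8$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rank}, Theorem~\ref{thm:poly} applies to each of the $2^k$ subproblems with $d=D=r+1$, or with $d=r+1$ and $D=2$ in the binary case.
A flat set of a subproblem is also flat in the whole landscape, because additional adjacent assignments can only increase $f^+$.
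Now use Lemma~\ref{lem:flat}.
\end{proof}

The case $r=0$ is exactly a vertex cover of size $k$.
There, Theorem~\ref{thm:rank} recovers the fixed-parameter tractability proved by \citet{K26}, though with a larger power of $n$.

\section{Lower bounds on shortest ascent}

I now give two limits on these upper bounds, each of which holds for every strict local search.
The first is that the exponent in Theorem~\ref{thm:rank} has to grow linearly with the rank.
As in the lower bound of \citet{K26}, one group of variables is made to wait until another group has finished climbing.
Here the waiting group adds only four to the rank, regardless of its size, so the construction can be nested.

\begin{example}\label{ex:rank}
Fix $m\ge1$.
For each $k\ge0$, I construct a binary VCSP-instance of rank at most $4k$ on $k(4m+1)+1$ variables in which every ascent from the all-zeros assignment ends at the all-ones assignment and has length at least $(m+1)^k$.
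For $k=0$, take $f(x)=x_1$.

Suppose that $f$ is the instance for $k$, on $\nu$ variables.
Write $|x|=\sum_ix_i$, and let $B$ be an integer that exceeds the absolute change in $f$ under any flip.
Add variables $z_1,\ldots,z_{4m+1}$ and put
\[
Q(z)=\sum_{i<j,\ j-i\text{ odd}}(1-z_i)\,z_j .
\]
Then $Q\ge0$, with equality exactly at the \emph{stages} $z=1^h0^{4m+1-h}$.
Any function $\phi$ of the stage $h$ extends to the affine function $\phi(0)+\sum_j(\phi(j)-\phi(j-1))z_j$ of $z$.
Define
\[
f'(x,z)=f(x)+\alpha(z)\,|x|+\gamma(z)-K\,Q(z),
\]
where $\gamma(0)=0$ and $\alpha$ and $\gamma$ are given by this table:
\[
\begin{array}{c|c|c|l}
h\bmod4&\alpha(h)&\gamma(h+1)-\gamma(h)&\text{resulting gain from stage $h$ to $h+1$}\\\hline
0&0&1-B\nu&1-B(\nu-|x|)\\
1&B&1+2B\nu&1+2B(\nu-|x|)\\
2&-B&1&1-B|x|\\
3&-2B&1&1+2B|x|
\end{array}
\]
The integer $K$ is so large that every flip from a stage to a non-stage is downhill.

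Consider an ascent that is at a stage $h\equiv0$ with $x=0^\nu$.
Going back a stage is downhill, and going forward is uphill only at $x=1^\nu$.
So $x$ follows a complete ascent of $f$, and then the stage advances.
At stage $h+1$, every flip of $x=1^\nu$ is downhill and so is going back.
The ascent therefore advances again, or stops if this is the last stage.
At stage $h+2$, going back is downhill, the uphill flips of $x$ are exactly those from $1$ to $0$, and going forward is uphill only at $x=0^\nu$.
At stage $h+3$, the only uphill step is forward, to stage $h+4$ with $x=0^\nu$.
Thus every ascent of $f'$ from all-zeros contains $m+1$ complete ascents of $f$ and ends at all-ones.

The new binary constraints come from $\alpha(z)|x|$ and from $K(\sum_{i\text{ odd}}z_i)(\sum_{j\text{ even}}z_j)$.
Each is a product of two linear forms in disjoint variables, so each adds at most two to the rank.
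This completes the induction.
For $r=4k\ge4$ we have $n\le r(m+1)$, so every ascent from $0^n$ has length at least $(n/r)^{r/4}$.
\end{example}

The second limit is that Theorems~\ref{thm:convex} and~\ref{thm:poly} fail if their convexity assumptions are dropped.
They fail already in Fisher's geometric model.

\begin{theorem}\label{thm:fisher}
For every $m\ge1$ and $n=8m+4$, there are $A\in\mathbb{Z}^{8\times n}$ and $b\in\mathbb{Z}^8$, with entries of $O(n)$ bits, such that $f(x)=-\|Ax-b\|^2$ has exactly one ascent from $0^n$, and this ascent has length $24\cdot2^m-20$.
No assignment on this ascent has the same fitness as an adjacent assignment.
\end{theorem}

This does not conflict with Theorem~\ref{thm:rank}.
The weighted adjacency matrix of $f$ is $-2A^{\mathsf T}A$ with its diagonal set to zero, and removing the diagonal can raise the rank without bound.

Like \citet{K26}, I confine the ascent to a \emph{snake}, which is an induced path in the hypercube.
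The difficulty is that the snake now has to be described by eight affine functions.
I use the snake traced out by a depth-first search through all directed paths of a planar graph.
The position of the search in the plane determines which variables are free to flip.

\begin{proof}
\textbf{The snake.}
Let $V_j=(2j,2j)\in\mathbb{Z}^2$ for $j=0,\ldots,m$.
For each $j\ge1$, join $V_j$ to $V_{j-1}$ by the two directed paths of four unit edges that run around the square with these opposite corners.
Call them the left path $V_j,L_j^1,L_j^2,L_j^3,V_{j-1}$ and the right path $V_j,R_j^1,R_j^2,R_j^3,V_{j-1}$.
Take one variable $x_e$ for each of the $8m$ edges, and four more variables $z_1,\ldots,z_4$.

An assignment is a \emph{configuration} if the edges set to $1$ form a directed path starting at $V_m$, possibly empty, and $z=1^h0^{4-h}$ for some $h\in\{0,\ldots,4\}$.
The last vertex of the path is its \emph{tip}, and $h$ is its \emph{mode}.
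Two configurations are adjacent exactly when they have the same path and consecutive modes, or the same mode and paths that differ by one final edge.
A configuration is \emph{allowed} if its mode is listed under its tip:
\[
\begin{array}{c|c|c|c|c|c|c|c}
V_0&V_j\ (j\ge1)&L_j^1&L_j^2&L_j^3&R_j^1&R_j^2&R_j^3\\\hline
0,1,2,3,4&0,2,4&0,2&0,2,3,4&0,4&2,4&0,1,2,4&0,4
\end{array}
\]

Fix a path $P$ from $V_m$ to $V_j$.
I claim that the allowed configurations whose path begins with $P$ form a snake $\Sigma_j$ from $(P,0)$ to $(P,4)$.
For $j=0$, it runs through the five modes.
For $j\ge1$, writing only tips and modes, it is
\begin{align*}
&(V_j,0),\ (L_j^1,0),\ (L_j^2,0),\ (L_j^3,0),\\
&\qquad\Sigma_{j-1}\text{ for $P$ followed by the left path},\\
&(L_j^3,4),\ (L_j^2,4),\ (L_j^2,3),\ (L_j^2,2),\ (L_j^1,2),\ (V_j,2),\\
&(R_j^1,2),\ (R_j^2,2),\ (R_j^2,1),\ (R_j^2,0),\ (R_j^3,0),\\
&\qquad\Sigma_{j-1}\text{ for $P$ followed by the right path},\\
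&(R_j^3,4),\ (R_j^2,4),\ (R_j^1,4),\ (V_j,4).
\end{align*}
This lists each of the $19$ table entries with index $j$ once.
To see that there are no further adjacencies, note that the only consecutive modes among these entries are $2,3,4$ at $L_j^2$ and $0,1,2$ at $R_j^2$.
The two ends of an edge share the modes $\{0,2\}$ on the first two left edges, $\{2,4\}$ on the first two right edges, and $\{0,4\}$ on the other four edges.
All the resulting pairs are consecutive in the list, and the two copies of $\Sigma_{j-1}$ are not adjacent to each other.
The claim follows by induction.

The number $N_j$ of configurations in $\Sigma_j$ satisfies $N_0=5$ and $N_j=2N_{j-1}+19$, so $N_j=24\cdot2^j-19$.
The snake $\Sigma_m$ starts at $0^n$ and consists of all allowed configurations.

\textbf{Measuring progress along the snake.}
Number the positions in $\Sigma_m$ from zero.
If a configuration's path goes all the way through square $j$, then replacing the left path of that square by the right path increases its position by $N_{j-1}+11$.
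Let $e_j$ be the last edge of that right path.
The position of an allowed configuration with tip $v$ and mode $h$ is then
\begin{equation}\label{eq:position}
\theta(v,h)+\sum_{j=1}^m(N_{j-1}+11)\,x_{e_j},
\end{equation}
where $\theta(v,h)$ is the first position with this tip and mode.
For pairs $(v,h)$ that are not allowed, put $\theta(v,h)=-N_m$.
The sum in \eqref{eq:position} is a difference of two positions, so \eqref{eq:position} is negative at every configuration that is not allowed.

Now define affine functions on all assignments, for each vertex $v$ and for $h=1,\ldots,4$, with the convention $z_5=0$:
\[
y_v=[v=V_m]+\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e,
\qquad\kappa_h=z_h-z_{h+1}.
\]
At a configuration, $y_v$ indicates that the tip is $v$, and $\kappa_h$ indicates that the mode is $h$.
Put
\[
\lambda_0=\sum_v\theta(v,0)\,y_v+\sum_{j=1}^m(N_{j-1}+11)\,x_{e_j},\qquad
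\lambda_h=\sum_v\bigl(\theta(v,h)-\theta(v,0)\bigr)y_v .
\]
Then $\tau=\lambda_0+\sum_{h=1}^4\kappa_h\lambda_h$ agrees with \eqref{eq:position} at every configuration.

\textbf{Detecting flips that leave the configurations.}
Give each vertex $v=(v_1,v_2)$ the sign $\chi(v)=(-1)^{v_1+v_2}$.
Define the affine functions
\[
\sigma=\sum_v\chi(v)\,y_v,\qquad
\rho=\sum_v\chi(v)\,y_v\,v\in\mathbb{Z}^2,\qquad
\omega=\sum_v\chi(v)\,y_v\,\|v\|^2 .
\]
Let $s_0=1$, let $s_h=2\kappa_h-1$ for $h=1,\ldots,4$, and let $s_5=\sigma$.
These six numbers are odd at every assignment.
Put
\[
E=\sum_{i=0}^5s_i^2\ge6,\qquad \Pi=\|\rho\|^2-\sigma\omega .
\]
At every configuration, $E=6$ and $\Pi=0$.

\textbf{Claim:} If one flip turns a configuration into a non-configuration, then afterwards $E>6$ or $\Pi\ge2$.

If the flip is in $z$, then afterwards $z_h=0$ and $z_{h+1}=1$ for some $h$, so $s_h=-3$.
Otherwise an edge is flipped.
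Let $v$ be the tip before the flip.
Name the ends of the edge $u$ and $u'$, where $u$ is the tail if the edge is switched on and the head if it is switched off.
The flip decreases $y_u$ by one and increases $y_{u'}$ by one, and $\chi(u')=-\chi(u)$.
If $\chi(u)\ne\chi(v)$, then afterwards $\sigma=3\chi(v)$, so $E>6$.
If $\chi(u)=\chi(v)$, then afterwards
\[
\sigma=-\chi(v),\qquad\rho=\chi(v)(v-u-u'),\qquad\omega=\chi(v)\bigl(\|v\|^2-\|u\|^2-\|u'\|^2\bigr),
\]
and therefore $\Pi=2\,(v-u)\cdot(v-u')$.
Rotate the grid so that $u'-u=(1,0)$, and write $v-u=(\xi,\eta)\in\mathbb{Z}^2$.
Then $\Pi=2(\xi(\xi-1)+\eta^2)$, which is at least $2$ unless $v\in\{u,u'\}$.
The signs rule out $v=u'$.
If $v=u$, then the flip either extends the path at its tip or removes its last edge, so the result would be a configuration.
This proves the claim.

\textbf{The eight traits.}
Choose an integer $J$ such that $J^2>|\tau|$ at all assignments, and put $W=\tau-J^2\Pi$.
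On the snake, $E=6$ and $W$ is the position.
Every assignment that is off the snake but adjacent to it has $E>6$ or $W<0$.
For configurations this was shown after \eqref{eq:position}, and for non-configurations it follows from the claim.

Let $\mu_0=2\lambda_0+\sum_{h=1}^4\lambda_h$, let $\mu_h=\lambda_h$ for $h=1,\ldots,4$, and let $\mu_5=2J^2\omega$.
Then $\sum_{i=0}^5s_i\mu_i=2\tau+2J^2\sigma\omega$.
For an integer $K$, define
\begin{equation}\label{eq:fisher}
f=-\sum_{i=0}^5\bigl(K^2s_i-\mu_i\bigr)^2-\|2KJ\rho\|^2
=-K^4E+4K^2W-\sum_{i=0}^5\mu_i^2 .
\end{equation}
The middle expression is minus a sum of eight squares of affine functions with integer coefficients, so it has the form $-\|Ax-b\|^2$.
Take $K=1+8\max|W|+\max\sum_i\mu_i^2$, with both maxima over all assignments.
Since $E$ and $W$ are integers, a smaller $E$ then gives strictly larger fitness, and so does a larger $W$ at equal $E$.
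Hence fitness increases strictly along the snake, and every flip that leaves the snake is strictly downhill.
The snake is therefore the only ascent from $0^n$, and its length is $N_m-1$.
Finally, $J$, $K$ and all coefficients can be taken to be at most $2^{O(m)}$ in absolute value.
\end{proof}

Because all these comparisons are strict, the construction survives small perturbations.
It can therefore be placed at any point of negative curvature.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix a twice continuously differentiable function $g:\mathbb{R}^\ell\to\mathbb{R}$ and an integer $k\ge9$.
Consider all Boolean landscapes $f(x)=\sum_{j=1}^kg(a^j(x))$, where $a^1,\ldots,a^k$ are affine maps into $\mathbb{R}^\ell$.
\begin{enumerate}
\item If $g$ is convex, then both searches take $n^{O(k\ell)}$ steps on every such landscape.
\item If $g$ is not convex, then for every $n=8m+4$ with $m\geq1$ there is such a landscape in which the only ascent from $0^n$ has length $24\cdot2^m-20$.
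\end{enumerate}
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:convex} with $d=k\ell$.
For the second, there are $s,u\in\mathbb{R}^\ell$ such that $\phi(t)=g(s+tu)$ has $\phi''(0)<0$.
Since $k\ge9$, there is a linear isometry $U$ from $\mathbb{R}^8$ into the subspace of $\mathbb{R}^k$ with coordinate sum zero.
Take $A$ and $b$ from Theorem~\ref{thm:fisher}, and put $a^j(x)=s+\varepsilon\,(U(Ax-b))_j\,u$.
The first-order terms of the Taylor expansions cancel, which leaves
\[
f(x)=k\,\phi(0)+\tfrac12\varepsilon^2\phi''(0)\,\|Ax-b\|^2+o(\varepsilon^2).
\]
There are finitely many assignments.
So for small enough $\varepsilon>0$, this landscape preserves every strict inequality between values of $-\|Ax-b\|^2$.
\end{proof}

\section{Conclusion}

A small vertex cover is one of many ways for variables to interact through a few traits.
Theorem~\ref{thm:rank} and Example~\ref{ex:rank} show that, at fixed rank $r$, the worst-case number of steps for greedy and random uphill local search is polynomial with exponent $\Theta(r)$, however dense the constraints are.
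Corollary~\ref{cor:hartigan} gives a heuristic from practice for which the number of traits is the relevant bounded parameter.
But Theorem~\ref{thm:fisher} and Corollary~\ref{cor:dichotomy} show that few traits are not enough by themselves, and that curvature matters.
For evolution, this means that additive mutations and selection towards a single optimum in eight traits can already put every adaptive walk from some genotype exponentially far from its end.

Several questions remain open.
I do not know the smallest number of traits for which Theorem~\ref{thm:fisher} holds, or whether a non-local algorithm can find a local peak of Fisher's model in polynomial time when the number of traits is fixed.
The upper bounds also rely on steepest steps being taken often enough, so they say nothing about rules that scan the variables in a fixed order.

\end{document}
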